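\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{teor}{Theorem}[section]
\newtheorem{cor}[teor]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teor]{Definition}
\newtheorem{examp}[teor]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\ii}{{\boldsymbol{i}}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Unequal Demands, the Pigeonhole Principle,\\ and the Griesmer Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hollmann, Pu\v{s}kin, and Riet proved a lower bound for an Integer Linear
Programming (ILP) problem that implies the Griesmer bound for linear codes,
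for linear Unequal-Error-Protection (UEP) codes, and for linear
Unequal-Data-Demand (UDD) PIR codes. We prove their theorem in one paragraph,
by Gaussian elimination with a pivot chosen by the pigeonhole principle. The
proof adapts to unequal demands a shortening argument that is known for equal
demands. It needs no minimum-weight word and no residual code, and it leaves
the demands unchanged during the induction. The elimination step also
preserves recovery sets, which gives a constructive proof of the Griesmer
bound for linear UDD PIR codes.
\end{abstract}

\section{Introduction}\label{Sint}

A linear code of dimension $k$ and minimum distance $d$ over $\F_q$ has length
at least $\sum_{j=1}^k\lceil d/q^{j-1}\rceil$. This is the Griesmer bound
\cite{Gri60}, \cite{SS65}. In some applications the data symbols are not
equally important, and the single number $d$ is replaced by a sequence of
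\emph{demands} $t_1\geq\cdots\geq t_k$. For a UEP code, $t_j$ measures how
well the $j$-th symbol is protected against errors. For a UDD PIR code, it
counts disjoint groups of servers that can each supply that symbol. In both
cases, the length $n$ of a linear code satisfies
\begin{equation}\label{EG}
n\geq\sum_{j=1}^k\left\lceil\frac{t_j}{q^{j-1}}\right\rceil .
\end{equation}

For UEP codes, (\ref{EG}) can be found in the thesis of van Gils
\cite[Chapter 1, Corollary 14]{Gil88}. For UDD PIR codes it is due to
Hollmann, Pu\v{s}kin, and Riet \cite[Theorem 6.2]{HPR24}; see \cite{KY21} for
ordinary PIR codes. The main theorem of \cite{HPR24}, Theorem~8.1, bounds the
optimum of an ILP problem by the same sum, and it implies all these results.

The proofs for unequal demands that we know of remove the \emph{first} term of
the sum, by passing to a residual code. Most of the work then lies in
estimating the weights in that code. Here we remove the \emph{last} term, by a
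row operation under which the surviving codewords keep their weights, so that
no such estimate is needed.

For equal demands, the idea of removing the last term is not new. Deng, Huang,
and Xiang \cite[Section 3.2]{DHX25} prove the classical Griesmer bound by
shortening at a point of maximum multiplicity, and the pigeonhole count that
we use occurs in their Lemma~3.2. Related arguments appear in \cite{GS24},
\cite{KLR26}, and \cite[Section 5]{Den26}. For unequal demands, that choice of
point does not give (\ref{EG}); see Example~\ref{Xmax}. Our contribution is
the observation that pivoting in the last row does give it, and that this
proves the theorem of \cite{HPR24} in full, without any lemma.

The paper is arranged as follows. Sections~\ref{Scodes} and~\ref{SILP} recall
the codes and the ILP problem. The proof is in Section~\ref{Sproof}, and the
three Griesmer bounds are read off in Section~\ref{Suni}. We compare the proof
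with earlier ones in Section~\ref{Scomp}, and we apply its elimination step to
PIR codes in Section~\ref{Scons}. Sections~\ref{Sopen} and~\ref{Scon} contain
an open problem and our conclusions.

As to notation, $q$ is a prime power, $\F_q$ is the field with $q$ elements,
$[n]=\{1,\ldots,n\}$, and $\Z_+=\{0,1,2,\ldots\}$. We write
$\la\cdot,\cdot\ra$ for the standard inner product and $w(\cdot)$ for the
Hamming weight. For a nonzero $\h\in\F_q^k$, let $\nu(\h)$ be the position of
its first nonzero entry, and let $\cP_k$ be the set of nonzero $\h$ with
$h_{\nu(\h)}=1$.

\section{UEP codes and UDD PIR codes}\label{Scodes}

A $k\times n$ matrix $\G$ of rank $k$ over $\F_q$ encodes the data
$\ba\in\F_q^k$ as the codeword $\ba^\top\G$. Its \emph{separation vector}
$(s_1,\ldots,s_k)$, introduced in \cite{DR78}, is given by
\[
s_j=\min\{w(\ba^\top\G)\mid \ba\in\F_q^k,\ a_j\neq0\}.
\]

\begin{defi}[\cite{HPR24}]
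A set $I\subseteq[n]$ is a \emph{recovery set} for the $j$-th data symbol if
the entries of $\ba^\top\G$ in the positions of $I$ always determine $a_j$.
For $T=(t_1,\ldots,t_k)\in\Z_+^k$, the matrix $\G$ generates a linear
\emph{UDD $T$-PIR code} if, for each $j\in[k]$, the $j$-th data symbol has
$t_j$ pairwise disjoint recovery sets.
\end{defi}

\section{The ILP problem}\label{SILP}

Let $T=(t_1,\ldots,t_k)\in\Z_+^k$. Following \cite[Section 7]{HPR24}, let
$\mu(T)$ be the least value of $n=\sum_{\ii}n_\ii$ over all choices of
$n_\ii\in\Z_+$, indexed by the nonzero $\ii\in\F_q^k$, that satisfy
\begin{equation}\label{EILP}
\sum_{\la\ii,\h\ra\neq0}n_\ii\geq t_{\nu(\h)}\qquad(\h\in\cP_k).
\end{equation}
Given such numbers, form a $k\times n$ matrix $\G$ in which each $\ii$ occurs
$n_\ii$ times as a column. The left-hand side of (\ref{EILP}) counts the
nonzero entries of $\h^\top\G$, so the constraints say that
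\begin{equation}\label{EW}
w(\h^\top\G)\geq t_{\nu(\h)}\qquad(\h\in\cP_k).
\end{equation}

\section{A short proof of the lower bound for the ILP problem}\label{Sproof}

The following is \cite[Theorem 8.1]{HPR24}. The order of the $t_j$ and the
rank of $\G$ play no role in the proof, so we assume nothing about them.

\begin{teor}\label{Tmain}
Let $T=(t_1,\ldots,t_k)\in\Z_+^k$. Every $k\times n$ matrix $\G$ over $\F_q$
that satisfies $(\ref{EW})$ has $n\geq\sum_{j=1}^k\lceil t_j/q^{j-1}\rceil$.
In particular, $\mu(T)\geq\sum_{j=1}^k\lceil t_j/q^{j-1}\rceil$.
\end{teor}

\begin{proof}
We use induction on $k$; for $k=0$ the sum is empty. Let $k\geq1$, and let
$\rr_1,\ldots,\rr_k$ be the rows of $\G$. By (\ref{EW}), the row $\rr_k$ is
nonzero in at least $t_k$ positions. In each of these positions, exactly one
$\bl\in\F_q^{k-1}$ makes all the rows
\[
\rr_1-\lambda_1\rr_k,\quad\ldots,\quad\rr_{k-1}-\lambda_{k-1}\rr_k
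\]
vanish. By the pigeonhole principle, some $\bl$ does so on a set $Z$ of
$\lceil t_k/q^{k-1}\rceil$ positions. Let $\G'$ consist of these $k-1$ rows,
with the zero columns indexed by $Z$ deleted. For $\h\in\cP_{k-1}$, the word
$\h^\top\G'$ arises from $(\h,-\la\h,\bl\ra)^\top\G$ by deleting zeros, so it
has weight at least $t_{\nu(\h)}$. The induction hypothesis, applied to $\G'$,
now gives $n-|Z|\geq\sum_{j=1}^{k-1}\lceil t_j/q^{j-1}\rceil$.
\end{proof}

\section{The Griesmer bound for linear codes, UEP codes, and UDD PIR codes}
\label{Suni}

For completeness, we recall from \cite{HPR24} how the three bounds follow.

\begin{cor}\label{Cuni}
Let $\G$ be a $k\times n$ matrix of rank $k$ over $\F_q$, and let
$T=(t_1,\ldots,t_k)\in\Z_+^k$. Then $(\ref{EG})$ holds in each of the
following cases.
\begin{enumerate}
\item[(i)] $\G$ generates a code of minimum distance $d$, and
$T=(d,\ldots,d)$.
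\item[(ii)] $\G$ has separation vector $T$.
\item[(iii)] $\G$ generates a UDD $T$-PIR code.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem~\ref{Tmain}, it suffices to check (\ref{EW}). Let $\h\in\cP_k$ and
$j=\nu(\h)$, so that $h_j\neq0$. In cases (i) and (ii), we have
$w(\h^\top\G)\geq t_j$ by definition. In case (iii), the codeword $\h^\top\G$
and the zero codeword encode different values of the $j$-th data symbol. They
therefore differ somewhere in each of its $t_j$ disjoint recovery sets.
\end{proof}

\section{Comparison with earlier proofs}\label{Scomp}

The proof in \cite[Section 8]{HPR24} is the residual-code argument, written in
terms of the numbers $n_\ii$. (As we recall it, the proof in \cite{Gil88} also
uses residual codes.) However it is phrased, that argument has three
ingredients.
\begin{enumerate}
\item A word $\boldsymbol{c}$ of minimum weight in
$\rr_1+\mathrm{span}(\rr_2,\ldots,\rr_k)$ is chosen, and its support is
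deleted.
\item Every word $\boldsymbol{x}\in\mathrm{span}(\rr_2,\ldots,\rr_k)$ is shown
to keep at least a fraction $1/q$ of its weight. This is done by comparing
$\boldsymbol{c}$ with the words $\boldsymbol{c}+\lambda\boldsymbol{x}$ and
summing over $\lambda$.
\item The induction is applied to the new demands $\lceil t_j/q\rceil$,
$j\geq2$, and the resulting nested ceilings are simplified.
\end{enumerate}
The proof of Theorem~\ref{Tmain} needs none of the three. It counts positions
in one given row, the surviving words lose no weight, and the remaining
demands stay as they were.

For equal demands, our proof is essentially that of \cite[Section 3.2]{DHX25},
and we claim nothing new in that case. There, the pigeonhole count is used to
bound the largest number of mutually proportional columns, and the code is
then shortened at a largest such class. We shorten directly at the columns
that the count finds in the \emph{last} row. This saves the detour through the
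maximum, and it ensures that $t_k$ is the demand that disappears. The next
example shows that the difference matters when the demands are unequal.

\begin{examp}\label{Xmax}
Let $q=2$ and
\[
\G=\begin{pmatrix}1&1&0&1&0&1\\0&0&1&1&0&0\\0&0&0&0&1&1\end{pmatrix}.
\]
The words $\rr_2$ and $\rr_3$ have weight 2, and the other five nonzero
codewords have weight 4. So (\ref{EW}) holds for $T=(4,2,2)$, and (\ref{EG})
reads $n\geq4+1+1=6$.

The only repeated column is $(1,0,0)^\top$. Shortening at its two copies
leaves the code spanned by $1100$ and $0011$, which has separation vector
$(2,2)$ for every generator matrix. The induction hypothesis then yields only
$n\geq2+(2+1)=5$.

In the proof of Theorem~\ref{Tmain}, we may take $\bl=(0,0)$ and $Z=\{5\}$.
This leaves the rows $11011$ and $00110$, with demands $(4,2)$, and yields
$n\geq1+(4+1)=6$.\hfill$\Box$
\end{examp}

\section{A constructive proof for UDD PIR codes}\label{Scons}

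The first open problem in \cite[Section 10]{HPR24} asks for a constructive
proof of (\ref{EG}) for linear UDD PIR codes, in which a given PIR code is
turned into a smaller one. Our elimination step does this. (For ordinary PIR
codes, shortening has been used before; see, e.g., \cite{FVY15}.)

\begin{teor}\label{Tpir}
Let $k\geq2$, and let $\G$ generate a linear $(t_1,\ldots,t_k)$-PIR code of
length $n$ over $\F_q$. Then the matrix $\G'$ from the proof of
Theorem~$\ref{Tmain}$ generates a linear $(t_1,\ldots,t_{k-1})$-PIR code of
length $n-\lceil t_k/q^{k-1}\rceil$.
\end{teor}

\begin{proof}
We saw in the proof of Corollary~\ref{Cuni} that $\G$ satisfies (\ref{EW}), so
$\bl$, $Z$, and $\G'$ are defined. Index the columns of $\G'$ by
$[n]\setminus Z$. For $\ba\in\F_q^{k-1}$, inserting zeros into $\ba^\top\G'$
in the positions of $Z$ gives $(\ba,-\la\ba,\bl\ra)^\top\G$. Hence $\G'$ has
rank $k-1$. Moreover, if $j<k$ and $I$ is a recovery set for the $j$-th data
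symbol of $\G$, then the entries of $\ba^\top\G'$ in $I\setminus Z$ determine
$a_j$. Finally, disjoint sets remain disjoint when $Z$ is removed.
\end{proof}

After $k-1$ applications of Theorem~\ref{Tpir} we reach a one-dimensional
$(t_1)$-PIR code. Its length is at least $t_1$, which gives (\ref{EG}).

\section{An open problem}\label{Sopen}

The constructive step proposed in \cite{HPR24} is different from ours. It
would turn a linear $(t_1,\ldots,t_k)$-PIR code of length $n$, with
$t_1\geq\cdots\geq t_k$, into a
$(\lceil t_2/q\rceil,\ldots,\lceil t_k/q\rceil)$-PIR code of length $n-t_1$.
Theorem~\ref{Tpir} does not decide whether that is always possible.

\section{Conclusions}\label{Scon}

We have proved the ILP bound of \cite{HPR24} by eliminating the last row of a
matrix and applying the pigeonhole principle to the pivot. The argument covers
linear codes, linear UEP codes, and linear UDD PIR codes at once, and in the
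last case each step produces another PIR code.

\end{document}
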